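# SHARED-THRESHOLD SAMPLING FOR NEAR-MINIMAX PARALLEL DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parallel decoder receives one distribution per position and must produce a tuple of tokens. Dependence budgets control this step by bounding total correlation over all joint laws with those marginals. That quantity is the worst-case KL error of sampling the positions independently. We ask whether independent sampling is the best response to this worst case, and show that it is not. We construct a sampler that draws one probability threshold and lets every position choose among the tokens above it. The sampler reads only the marginals, preserves them, and has an error certificate given by a convex program. For one step with $n$ arbitrary marginals on a vocabulary of size $V$, the certificate exceeds the smallest worst-case error of any sampler by at most $\log 24$ nats and by at most a factor of 17. Independent sampling has neither kind of guarantee. Its ratio to the optimum is unbounded on confident predictions. Its largest additive loss is $(n-1)\log\log V+O(1)$ for fixed $n$, and $(1+o(1))\log n$ for fixed $V$. When pending positions are retained independently at random, we determine the minimax error up to a factor $O(\log(nV))$.

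## 1 INTRODUCTION

A masked diffusion model supplies a marginal distribution at each unresolved position, but no joint law for the tokens that are written together. Contextual Commitment (CoCom; Anonymous, 2026) treats the missing dependence adversarially. It requires total correlation to stay within a budget for every joint law compatible with the marginals.

Total correlation is the KL divergence from the true law to the product of its marginals. The requirement therefore describes a game in which an adversary chooses the dependence and the decoder's move is fixed to be the product law. Sharper bounds on total correlation evaluate that move more accurately. They leave open whether the decoder has a better one.

Consider two positions, each with a preferred token and one alternative of probability $\epsilon\le1/2$. The alternatives may always occur together, or never. Independent sampling gives the pair of alternatives probability $\epsilon^2$, and in the first case it pays more than $\epsilon\log(1/\epsilon)$. The average of the two extreme laws has the same marginals and pays at most $2\epsilon$ in either case. By convexity, it pays at most $2\epsilon$ against every compatible law. The decoder has gained an unbounded factor without learning anything about the dependence.

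For general marginals, the extreme laws are the vertices of an exponentially large polytope. We show that a single shared random number suffices to hedge against all of them nearly optimally. The main difficulty is to prove that no other sampler does much better, with constants independent of the number of positions.

The paper makes three contributions.

- We give a sampler for arbitrary finite marginals whose worst-case KL error is within $\log24$ nats, and within a factor of 17, of the minimax error (Theorem 3.3).
- We prove a rounding lemma that expresses a dyadic version of this sampler as an average of low-entropy couplings, each with exactly the prescribed marginals (Lemma A.2). This supplies the matching adversary.
- We determine the largest additive loss of independent sampling to leading order when either $n$ or $V$ is fixed. We also separate it from threshold sampling on all sufficiently confident predictions, including under CoCom's random retention (Theorems 4.1 and 4.2).

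## 2 RELATED WORK

**Dependence budgets.** Ben-Hamu et al. (2025) bound the dependence of a batch by its summed entropy minus its largest entropy. Asadov et al. (2026) compare this bound with the dependence measured in trained models. CoCom replaces the largest entropy by that of the majorization meet and includes randomly retained predictions. All three measure error against the product law. Correlated decoders obtain dependence from another model or from additional network computation (Liu et al., 2024; Yao, 2026). The sampler below needs only the marginals.

**Low-entropy couplings.** Maximizing total correlation is equivalent to finding a minimum-entropy coupling, which is NP-hard (Kovačević et al., 2015). Li (2021), Compton (2022), and Compton et al. (2023) give constant additive approximations, and Wang (2026) gives an additive approximation scheme for arbitrarily many marginals. One such coupling defeats the product law. A lower bound against every sampler requires a distribution over couplings whose average has high entropy. Our construction combines dyadic splitting, as in Knuth and Yao (1976) and Li (2021), with systematic sampling (Madow, 1949). Its new step repairs rounding errors exactly without introducing bias.

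**Minimax coding and synergistic disclosure.** Our objective is the minimax redundancy of a class of sources, which equals a channel capacity (Davisson & Leon-Garcia, 1980). The closest earlier work is that of Rassouli et al. (2019). For a fixed joint law, they maximize the information carried by a variable that is independent of each coordinate. Our minimax error is the largest value of their self-disclosure capacity over laws with given marginals. Their method is a linear program over the vertices of the coupling polytope, and their Corollary 1.2 locates our quantity within $\log(nV)$ nats. Theorem 3.3 reduces this uncertainty to an absolute constant and provides an explicit sampler. The sampler applies marginal scaling (Csiszár, 1975) to the maximum-likelihood envelope of Shtarkov (1987). Its threshold is a slice variable in the sense of Neal (2003).

## 3 SHARED-THRESHOLD SAMPLING

We first state the game, then construct a sampler and show that its certificate is nearly optimal. Complete proofs appear in Appendix A.

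### 3.1 Decoding step and minimax error

Let $M$ be the unresolved positions, with marginals $p_i$ on a vocabulary of size $V$. Restrict each $p_i$ to its support $\mathcal V_i$. For a nonempty $S\subseteq M$ of size $n$, let $\Gamma=\Gamma(p_S)$ be the set of laws on $\mathcal X=\prod_{i\in S}\mathcal V_i$ with these marginals. Logarithms are natural, $D$ denotes KL divergence, and $\mathrm{TC}_Q(X_S)=\sum_{i\in S}H(p_i)-H(Q)$. We compare

$$
\mathrm{TC}^*(S)=\max_{Q\in\Gamma}D\Big(Q\,\Big\|\,\bigotimes_{i\in S}p_i\Big),
\qquad
\mathrm{KL}^*(S)=\inf_G\ \max_{Q\in\Gamma}D(Q\|G).
$$

The first is the worst-case total correlation. In the second, the sampler $G$ may be any law chosen from the marginals, with no computational restriction.

Fix a most likely token $w_i$ at each position, and define

$$
\epsilon_i=1-p_i(w_i),\qquad \delta(S)=\sum_{i\in S}\epsilon_i-\max_{i\in S}\epsilon_i .
$$

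We call $\delta(S)$ the error mass of $S$.

### 3.2 A sampler with a computable certificate

Every $Q\in\Gamma$ satisfies the Fréchet bound

$$
Q(x)\le u(x):=\min_{i\in S}p_i(x_i).
$$

For positive token weights $a=(a_i(v))$, set

$$
G_a(x)=\frac{u(x)\prod_i a_i(x_i)}{Z(a)},\qquad
\Phi(a)=\log Z(a)-\sum_i\mathbb E_{p_i}\log a_i ,
$$

where $Z(a)$ normalizes $G_a$.

**Proposition 3.1 (Certificate).** *For all positive weights $a$ and all $Q\in\Gamma$, we have $D(Q\|G_a)\le\Phi(a)$. The function $\Phi$ is convex in $\log a$ and attains its minimum*

$$
U(S):=\min_a\Phi(a)=\max_{G\in\Gamma}\big[H(G)+\mathbb E_G\log u\big]. \tag{1}
$$

*At every minimizer, $G_a$ has exactly the marginals $p_i$.*

To sample from $G_a$, write $u(x)=\int_0^1\prod_i\mathbf 1\{p_i(x_i)\ge t\}\,dt$ and put $A_i(t)=\sum_{v:p_i(v)\ge t}a_i(v)$. This gives two steps.

1. Draw one threshold $T$ with density proportional to $\prod_iA_i(t)$.
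2. Independently at each position, draw a token with $p_i(v)\ge T$, with probability proportional to $a_i(v)$.

After sorting the probabilities, a sweep through the thresholds evaluates $Z(a)=\int\prod_iA_i(t)\,dt$ and its gradient in $O(nV)$ arithmetic operations. Every iterate of the optimization already has a valid certificate.

Equation 1 also gives

$$
U(S)\le\sum_iH(p_i)-\min_{G\in\Gamma}\mathbb E_G\log(1/u)\le\sum_iH(p_i)-\max_iH(p_i).
$$

The middle expression is the bound on total correlation supplied by the profile method of Compton et al. (2023). Thus the certificate is never larger than that bound or the bound of Ben-Hamu et al. (2025).

### 3.3 Optimality of the certificate

The next lemma fixes the scale of the minimax error.

**Lemma 3.2 (Error mass).** *For all marginals,*

$$
\frac{\log2}{2}\,\delta(S)\le \mathrm{KL}^*(S)\le U(S)\le\delta(S)\log(enV).
$$

The two outer expressions differ by a factor that grows with $n$ and $V$. The main theorem shows that the two inner ones do not.

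**Theorem 3.3 (Threshold sampling is near-minimax).** *For every finite collection of marginals on a finite vocabulary,*

$$
0\le U(S)-\mathrm{KL}^*(S)\le\min\{\log24,\ 5.3\,\delta(S)\},
\qquad
U(S)\le17\,\mathrm{KL}^*(S).
$$

*Proof sketch.* Round the thresholds to a dyadic grid. Split the probability of each threshold $t$ into equal atoms of mass at most $t/4$. These atoms form a seed common to all positions.

Each position assigns the atoms to its tokens at random. Rounding errors at one threshold are cancelled at smaller thresholds. This is possible because the threshold density does not decrease as $t$ decreases. Every realization has exact marginals, and every atom is assigned without bias.

Independent assignments at the different positions now give a random coupling whose mean is the dyadic sampler. Its entropy is at most that of the seed, which does not accumulate a separate loss at each position. A pointwise version of the estimate gives the term $5.3\,\delta(S)$, and Lemma 3.2 converts it to a ratio. Appendices A.3–A.5 give the details. □

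Exact evaluation of $\mathrm{KL}^*$ is NP-hard, by the usual reduction from Partition. Take two marginals with $p_1=(1/2,1/2)$. If the masses of $p_2$ cannot be split evenly, then $\mathrm{KL}^*\le\mathrm{TC}^*<\log2$. If they can, the two labelings of the split give couplings with disjoint supports, and $\mathrm{KL}^*=\log2$.

### 3.4 Decision and execution

The certificate is zero on singletons and nondecreasing under inclusion. To see monotonicity, append an independent coordinate to the maximizer in Equation 1. Its entropy increases by $H(p_i)$, while $\mathbb E\log(1/u)$ increases by at most $H(p_i)$.

A decoder can therefore scan for the longest prefix $C$ with $U(C)\le\beta$ and sample it as above, with no further model evaluation. Theorem 3.3 limits what any other sampler can achieve. If $U(C)>\min\{\beta+\log24,\,17\beta\}$, no sampler meets budget $\beta$ against every compatible law.

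CoCom also retains each pending position in $P=M\setminus C$ independently with probability $\alpha$. Let $R$ be the retained set, with $C$ nonempty. Its cost is $F_Q(C,\alpha)=\mathbb E_R\mathrm{TC}_Q(X_{C\cup R})$. Allowing a sampler $G^S$ for each observed set $S$ gives

$$
\mathrm{KL}^*(C,\alpha)=\inf_{(G^S)}\ \max_{Q\in\Gamma(p_M)}\mathbb E_R\,D\big(Q_{C\cup R}\,\|\,G^{C\cup R}\big).
$$

Sort the pending values as $\epsilon_{(1)}\ge\epsilon_{(2)}\ge\cdots$ and let $\epsilon_C=\max_{i\in C}\epsilon_i$. Conditioning on the first retained rank, as in CoCom's extension bound, gives

$$
\bar\delta:=\mathbb E_R\,\delta(C\cup R)
=\delta(C)+\alpha\sum_{i\in P}\epsilon_i-\sum_{r=1}^{|P|}(\epsilon_{(r)}-\epsilon_C)_+\,\alpha(1-\alpha)^{r-1}.
$$

**Corollary 3.4 (Random retention).** *For every nonempty $C\subseteq M$ and $\alpha\in[0,1]$,*

$$
\frac{\log2}{2}\,\bar\delta\le\mathrm{KL}^*(C,\alpha)\le\mathbb E_R\,U(C\cup R)\le\bar\delta\log(e|M|V).
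$$

**Scope and limitations.** The results concern one sampling step against the worst compatible law. They do not cover errors in the model's marginals, argmax writes, or embedding interpolation. If the true law is independent, the product sampler is exact and hedging can only cost. We do not claim that $U$ is always below CoCom's majorization bound; a decoder can use whichever sampler has the smaller certificate. For $0<\alpha<1$, we prove optimality only up to the logarithmic factor in Corollary 3.4. We report no experiments.

## 4 COMPARISON WITH INDEPENDENT SAMPLING

### 4.1 Main results

Lemma 3.2 shows that, for fixed $n$ and $V$, the minimax error is linear in the error mass. Independent sampling pays an extra factor that grows with confidence.

**Theorem 4.1 (Confident predictions).** *Suppose $\epsilon_i\le\epsilon$ for all $i\in M$, where $0<\epsilon<1$. For every nonempty $C\subseteq M$ and $\alpha\in[0,1]$,*

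$$
\max_{Q\in\Gamma(p_M)}F_Q(C,\alpha)\ \ge\ \bar\delta\log\frac1\epsilon\ \ge\ \frac{\log(1/\epsilon)}{\log(e|M|V)}\ \mathbb E_R\,U(C\cup R).
$$

When $\bar\delta>0$ and $\epsilon<1/(e|M|V)$, the threshold certificate is therefore smaller than every valid bound on worst-case total correlation.

For the additive comparison, let $\mathrm{Gap}(n,V)$ be the supremum of $\mathrm{TC}^*-\mathrm{KL}^*$ over $n$ marginals on $V$ tokens.

**Theorem 4.2 (Largest additive loss).**

*(a) For fixed $n\ge2$ and $V\to\infty$,*

$$
\mathrm{Gap}(n,V)=(n-1)\log\log V+O_n(1).
$$

*(b) For all $n,V\ge2$,*

$$
\log n-\log(2+2\log n)\le\mathrm{Gap}(n,V)\le\log(nV).
$$

### 4.2 A worked budget

Take $n$ copies of the marginal $(1-\epsilon,\epsilon)$, with $\epsilon\le1/2$ and entropy $h(\epsilon)$. Give the preferred token weight 1 and the alternative weight $\eta$. The table uses $\epsilon=0.01$ and the budget $\beta=0.25$ used in most of CoCom's experiments.

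| Sampler | Worst-case error | Positions within budget |
|---|---|---|
| Independent | exactly $(n-1)h(\epsilon)$ | 5 |
| Shared threshold | at most $n\epsilon\log(1/\eta)+\log\big(1-2\epsilon+\epsilon(1+\eta)^n\big)$ | at least 11 |

Independent sampling costs about $0.224$ at $n=5$ and $0.280$ at $n=6$. With $\eta=0.2$, the threshold certificate at $n=11$ is about $0.230$. Optimizing the weights makes the marginals exact and cannot increase this value.

## 5 CONCLUSION AND FUTURE WORK

Worst-case total correlation is the price of one particular sampler. A shared threshold attains the lowest possible price for a single step, up to absolute additive and multiplicative constants, using the same marginals. The best constants in Theorem 3.3 remain open. It is also open whether $\mathbb E_RU(C\cup R)$ is within an absolute factor of $\mathrm{KL}^*(C,\alpha)$, and whether hedging helps on the joint laws that trained models produce.

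## A THEORETICAL DETAILS AND PROOFS

For a singleton, $\mathrm{KL}^*$, $U$, and $\delta$ all vanish. We assume $n\ge2$ and write $S=\{1,\dots,n\}$.

### A.1 Two standard identities

Lower bounds will come from random couplings. Let $\mathbf Q$ be a random element of $\Gamma$ with mean $\bar Q$. For every sampler $G$,

$$
\mathbb E\,D(\mathbf Q\|G)=\mathbb E\,D(\mathbf Q\|\bar Q)+D(\bar Q\|G).
$$

Consequently,

$$
\mathrm{KL}^*(S)\ge\mathbb E\,D(\mathbf Q\|\bar Q)=H(\bar Q)-\mathbb E\,H(\mathbf Q). \tag{2}
$$

We will apply marginal scaling to two different envelopes.

**Lemma A.1 (Scaling).** *Define $G_a$, $Z$, and $\Phi$ as in Section 3.2, with an arbitrary positive function $g$ on $\mathcal X$ in place of $u$. Every $Q\in\Gamma$ satisfies*

$$
D(Q\|G_a)=\Phi(a)-\mathbb E_Q\log(g/Q). \tag{3}
$$

*Moreover, $\min_a\Phi(a)=\max_{G\in\Gamma}\mathbb E_G\log(g/G)$. Every minimizing $a$ makes $G_a$ the maximizer on the right, and some minimizer has $Z(a)=1$.*

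*Proof.* Expand $\log G_a$ and use the marginals of $Q$ to obtain Equation 3. In particular, every value of $\Phi$ is at least the stated maximum.

The maximizer $G^*$ exists and is unique by compactness and strict concavity. It has full support. Otherwise, mixing in a small amount of the product law would improve the objective, because $-s\log s$ has infinite slope at zero.

Lagrange multipliers for the marginal constraints now give $G^*=g\prod_ia_i$ for some positive weights. Equation 3 with $Q=G^*$ shows that these weights attain the minimum. At any other minimizer, it gives $D(G^*\|G_a)=0$. □

*Proof of Proposition 3.1.* Take $g=u$. Since $Q\le u$, the expectation in Equation 3 is nonnegative. Convexity holds because $\Phi$ is a log-sum-exp minus a linear function of $\log a$. The remaining claims are in Lemma A.1. □

### A.2 Error mass and retention

*Proof of Lemma 3.2.* The middle inequality is Proposition 3.1.

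**Upper bound.** Label the positions so that $\epsilon_1$ is largest. Then $\delta=\sum_{i\ge2}\epsilon_i$. Put $\eta=1/(nV)$ and $a_1\equiv1$. For $i\ge2$, put $a_i(w_i)=1$ and $a_i(v)=\eta$ otherwise. The linear part of $\Phi$ is $\delta\log(nV)$.

Tuples with $x_i=w_i$ for all $i\ge2$ contribute at most 1 to $Z(a)$. For any other tuple, use $u(x)\le p_i(x_i)$ at the first $i\ge2$ with $x_i\ne w_i$. These tuples contribute at most

$$
\sum_{i\ge2}V\eta\,\epsilon_i\,(1+V\eta)^{n-2}=\frac{\delta}{n}\Big(1+\frac1n\Big)^{n-2}\le\delta .
$$

Hence $\log Z(a)\le\delta$, and $U(S)\le\delta\log(enV)$.

**Lower bound.** We build one random coupling on all of $M$. At each position, place the tokens one at a time on the lighter of two sides. The final masses differ by at most $p_i(w_i)$. The lighter side $J_i$ therefore has mass $q_i\in[\epsilon_i/2,\,1/2]$.

Let $\sigma_0$ and $\sigma=(\sigma_i)_{i\in M}$ be independent fair signs. Let $W$ be uniform on $[0,1/2]$ and independent of them. Define

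$$
\xi_i=\mathbf 1\{W\le q_i,\ \sigma_i=\sigma_0\}.
$$

Then $\Pr(\xi_i=1\mid\sigma)=q_i$. Using fresh randomness, draw $X_i$ from $p_i$ conditioned on $J_i$ if $\xi_i=1$, and on its complement otherwise. The law $\mathbf Q$ of $X$ given $\sigma$ belongs to $\Gamma(p_M)$.

Fix any $S\subseteq M$ and relabel it so that $q_1\le\dots\le q_n$. Condition on a value of $\xi_{<j}$ for which some $\xi_i=1$ with $i<j$. Then $W\le q_j$ and $\sigma_0=\sigma_i$, so $\xi_j=\mathbf 1\{\sigma_j=\sigma_i\}$. This bit is determined by $\sigma$. It is also conditionally fair, because $\sigma_j$ is independent of $(\xi_{<j},\sigma_i)$. Such values of $\xi_{<j}$ have total probability at least $q_{j-1}$. The chain rule gives

$$
\mathbb E\,D(\mathbf Q_S\|\bar Q_S)=I(\sigma;X_S)\ge I(\sigma;\xi_S)\ge(\log2)\sum_{j=2}^nq_{j-1}\ge\frac{\log2}{2}\,\delta(S). \tag{4}
$$

The last step uses the fact that a sum minus its largest term is nondecreasing in each term. Equation 2 completes the proof. □

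*Proof of Corollary 3.4.* For the upper bounds, use the optimal threshold sampler for each $C\cup R$ and apply Lemma 3.2.

For the lower bound, the same $\mathbf Q$ satisfies Equation 4 for all subsets. Every family of samplers therefore has $\mathbb E\,D(\mathbf Q_S\|G^S)\ge\frac{\log2}{2}\delta(S)$ for every $S$. Average over $S=C\cup R$. □

### A.3 A dyadic sampler and its seed

Set

$$
\tau=\min_ip_i(w_i),\qquad t_k=2^{-k}\tau,\qquad \ell_i(v)=\min\{k\ge0:t_k\le p_i(v)\}.
$$

Write $\ell(x)=\max_i\ell_i(x_i)$ and $\tilde u(x)=t_{\ell(x)}$. Since $u\le\tau$, we have $\tilde u\le u\le2\tilde u$.

Lemma A.1 gives positive weights such that $\tilde G=\tilde u\prod_ia_i$ belongs to $\Gamma$ and attains

$$
\tilde U:=\max_{G\in\Gamma}\mathbb E_G\log(\tilde u/G)\ \ge\ U(S)-\log2. \tag{5}
$$

Use these weights throughout Appendices A.3–A.5. Define

$$
A_{ik}=\sum_{v:\ell_i(v)\le k}a_i(v),\qquad
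\mu_{ik}(v)=\frac{a_i(v)\mathbf 1\{\ell_i(v)\le k\}}{A_{ik}},\qquad
\lambda_k=\frac{t_k}{2}\prod_iA_{ik}.
$$

Each $A_{ik}$ is positive because $\ell_i(w_i)=0$. Since $\sum_{k\ge\ell}t_k/2=t_\ell$,

$$
\tilde G(x)=\sum_{k\ge0}\lambda_k\prod_i\mu_{ik}(x_i). \tag{6}
$$

In particular, $\sum_k\lambda_k=1$. If $(K,X)$ is drawn from this mixture, then

$$
\Pr(K=\ell(x)+j\mid X=x)=2^{-j-1},\qquad j\ge0. \tag{7}
$$

Divide level $k$ into $N_k=\lceil4\lambda_k/t_k\rceil$ atoms $(k,1),\dots,(k,N_k)$, each of mass $s_k=\lambda_k/N_k$. We call this countable probability space the seed. Its atom sizes satisfy

$$
s_k\le t_k/4,\qquad t_k/s_k\le4+t_k/\lambda_k. \tag{8}
$$

### A.4 Exact rounding without bias

**Lemma A.2 (Rounding).** *For each position $i$, there is a random map $f_i$ from the seed to $\mathcal V_i$ with both of the following properties.*

1. *In every realization, the atoms mapped to $v$ have total mass $p_i(v)$.*
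2. *For every atom $(k,r)$, the token $f_i(k,r)$ has law $\mu_{ik}$.*

*Proof.* Fix $i$ and omit it from $p$, $a$, $\ell$, and $\mu$. Define

$$
b_k=\frac{t_k}{2}\prod_{i'\ne i}A_{i'k},\qquad
\bar b_k=\sum_{j\ge k}b_j,\qquad
c_k=\frac{t_k}{\bar b_k}.
$$

The $A_{i'k}$ are nondecreasing in $k$, so $b_{k+1}\ge b_k/2$. Summing gives $\bar b_{k+1}\ge\bar b_k/2$. It follows that $c_k$ is nonincreasing.

Level $k$ should contribute mass $\lambda_k\mu_k(v)=a(v)b_k\mathbf 1\{k\ge\ell(v)\}$ to token $v$. Equation 6 gives $p(v)=a(v)\bar b_{\ell(v)}$. Since $p(v)\ge t_{\ell(v)}$,

$$
a(v)\ge c_{\ell(v)}. \tag{9}
$$

**Step 1: reserve room for corrections.** We construct deterministic numbers $\gamma_{kj}\ge0$, for $j>k$, such that

$$
\sum_{j>k}\gamma_{kj}=1,\qquad
\sum_{k=\ell}^{j-1}\gamma_{kj}t_k\le4c_\ell b_j\quad\text{for all }j>\ell\ge0. \tag{10}
$$

Level $j$ will cancel the fraction $\gamma_{kj}$ of the error made at level $k$.

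Let $L$ be the largest token level over all positions. For $k\ge L$, put $\gamma_{k,k+1}=1$ and set the other entries of that row to zero. In this range, $b_k/t_k$ is constant. Hence, for $j>\ell\ge L$, both sides of the inequality in Equation 10 equal $2t_j$.

Now proceed downward from $\ell=L-1$. Suppose all rows $k>\ell$ have been chosen. For $j>\ell$, the remaining capacity is

$$
\rho_j=4c_\ell b_j-\sum_{k=\ell+1}^{j-1}\gamma_{kj}t_k .
$$

It is nonnegative by the induction hypothesis and $c_\ell\ge c_{\ell+1}$. Its total is finite and satisfies

$$
\sum_{j>\ell}\rho_j=4c_\ell\bar b_{\ell+1}-\sum_{k>\ell}t_k\ge2t_\ell-t_\ell=t_\ell .
$$

Choose $\gamma_{\ell j}=\rho_j/\sum_{j'>\ell}\rho_{j'}$. Then $\gamma_{\ell j}t_\ell\le\rho_j$, which proves Equation 10 for $\ell$.

**Step 2: assign the atoms.** Process the levels in increasing order. Level $k$ will produce an error vector $z_k$ that sums to zero, vanishes when $\ell(v)>k$, and satisfies $|z_k(v)|\le s_k$. Given the earlier errors, set the target for level $j$ to

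$$
y_j(v)=\lambda_j\mu_j(v)-\sum_{k<j}\gamma_{kj}z_k(v).
$$

This vector sums to $\lambda_j$ and vanishes when $\ell(v)>j$. When $\ell(v)\le j$, Equations 8–10 give

$$
\Big|\sum_{k<j}\gamma_{kj}z_k(v)\Big|
\le\frac14\sum_{k=\ell(v)}^{j-1}\gamma_{kj}t_k
\le c_{\ell(v)}b_j\le a(v)b_j=\lambda_j\mu_j(v).
$$

Thus $y_j$ is nonnegative.

Partition a circle of circumference $\lambda_j$ into half-open arcs of lengths $y_j(v)$. Draw a fresh uniform point $\theta_j$ on the circle. Assign atom $(j,r)$ to the token whose arc contains $\theta_j+rs_j$. Given the past, each atom receives token $v$ with probability $y_j(v)/\lambda_j$.

The number of atoms assigned to $v$ is the floor or ceiling of $y_j(v)/s_j$. Write their total mass as $y_j(v)+z_j(v)$. The error $z_j$ has the three required properties, and its conditional mean given the past is zero.

**Step 3: verify both claims.** All error series converge absolutely, since $\sum_ks_k<\infty$. Each row of $\gamma$ sums to one, so the mass assigned to $v$ is

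$$
\sum_j\big(y_j(v)+z_j(v)\big)=p(v)-\sum_kz_k(v)\sum_{j>k}\gamma_{kj}+\sum_jz_j(v)=p(v).
$$

Finally, the errors have mean zero and the coefficients are deterministic. Hence $\mathbb E\,y_j=\lambda_j\mu_j$, which proves the second claim. □

### A.5 Proof of Theorem 3.3

Proposition 3.1 gives $\mathrm{KL}^*\le U$. For the converse, choose the maps of Lemma A.2 independently across positions. Draw an independent seed atom $\omega$, let $K$ be its level, and put $X_i=f_i(\omega)$. Let $\mathbf Q$ be the law of $X$ given the maps.

The first property of the lemma gives $\mathbf Q\in\Gamma$. The second property and independence show that $(K,X)$ follows the mixture in Equation 6. In particular, $\mathbb E\,\mathbf Q=\tilde G$. The atom $\omega$ itself is mapped to $X$, so $\mathbf Q(X)\ge s_K$.

Define

$$
d(x)=\mathbb E\Big[\log\frac{\mathbf Q(x)}{\tilde G(x)}\,\Big|\,X=x\Big].
$$

This equals $\mathbb E[Y\log Y]$ for the mean-one variable $Y=\mathbf Q(x)/\tilde G(x)$, so $d(x)\ge0$. Equation 2 gives $\mathrm{KL}^*\ge\mathbb E_{\tilde G}\,d$.

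By Equation 7, $\mathbb E[\log t_K\mid X=x]=\log\tilde u(x)-\log2$. Combining this with $\mathbf Q(X)\ge s_K$ and Equation 8 gives

$$
d(x)\ge\log\frac{\tilde u(x)}{\tilde G(x)}-\log2-\mathbb E\big[\log(4+t_K/\lambda_K)\mid X=x\big]. \tag{11}
$$

**The absolute constant.** Jensen's inequality gives

$$
\mathbb E\log(4+t_K/\lambda_K)\le\log\Big(4+\sum_kt_k\Big)\le\log6 .
$$

Averaging Equation 11 and applying Equation 5 yields

$$
\mathrm{KL}^*\ge\tilde U-\log12\ge U-\log24 .
$$

**Small error mass.** If $\delta>3/5$, then $\log24<5.3\,\delta$ and nothing further is needed. Suppose $\delta\le3/5$. Label the positions so that $\epsilon_1$ is largest, and hence $p_1(w_1)=\tau$. Let

$$
\mathcal E=\{x:x_i\ne w_i\text{ for some }i\ge2\}.
$$

Every law in $\Gamma$ gives $\mathcal E$ probability at most $\delta$.

We first bound the last term of Equation 11 uniformly in $x$. Write $w_{-1}=(w_2,\dots,w_n)$. For a tuple $y=(y_2,\dots,y_n)$, put $r(y)=\min_{i\ge2}t_{\ell_i(y_i)}$. Then

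$$
\frac{\tilde G(v,y)}{\tilde G(v,w_{-1})}
=\min\Big\{1,\frac{r(y)}{t_{\ell_1(v)}}\Big\}\prod_{i\ge2}\frac{a_i(y_i)}{a_i(w_i)} .
$$

For every $y$, this ratio is smallest at $v=w_1$. Summing over $y\ne w_{-1}$ shows that $\tilde G(\mathcal E\mid X_1=v)$ is also smallest at $v=w_1$. Its value there is at most its average, which is at most $\delta$. Therefore

$$
(1-\delta)\tau\le\tilde G(w_1,\dots,w_n)=\tau\prod_ia_i(w_i)\le2\lambda_0 .
$$

The ratio $\lambda_k/t_k$ is nondecreasing, so $t_k/\lambda_k\le2/(1-\delta)\le5$ for all $k$. Equation 11 becomes

$$
d(x)\ge\log\frac{\tilde u(x)}{\tilde G(x)}-\log18. \tag{12}
$$

Next we refine Equation 5. Put $\psi(v)=\log\big(p_1(v)/t_{\ell_1(v)}\big)\in[0,\log2]$. Outside $\mathcal E$, we have $u(x)=p_1(x_1)$ and $\tilde u(x)=t_{\ell_1(x_1)}$. Thus, for every $x$,

$$
\log\frac{u(x)}{\tilde u(x)}\le\psi(x_1)+(\log2)\mathbf 1_{\mathcal E}(x).
$$

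The mean of $\psi(X_1)$ is the same under all laws in $\Gamma$. Maximizing over $\Gamma$ gives

$$
U\le\mathbb E_{\tilde G}\Big[\log\frac{\tilde u}{\tilde G}+\psi(X_1)\Big]+\delta\log2 .
$$

On $\mathcal E$, Equation 12 bounds the integrand by $d+\log36$. Outside $\mathcal E$, the inequality $\log s\le s-1$ bounds its total contribution by

$$
\sum_v\tilde G(v,w_{-1})\log\frac{p_1(v)}{\tilde G(v,w_{-1})}\le\tilde G(\mathcal E)\le\delta .
$$

Since $d\ge0$, these estimates give

$$
U\le\mathrm{KL}^*+(1+\log72)\,\delta\le\mathrm{KL}^*+5.3\,\delta .
$$

**The ratio.** Lemma 3.2 gives $\delta\le2\,\mathrm{KL}^*/\log2$. Hence $U\le(1+10.6/\log2)\,\mathrm{KL}^*\le17\,\mathrm{KL}^*$. □

### A.6 The loss from independence

*Proof of Theorem 4.1.* Let $W$ be uniform on $[0,1]$ and set $\xi_i=\mathbf 1\{W<\epsilon_i\}$. Put $X_i=w_i$ when $\xi_i=0$. Otherwise, draw $X_i$ from $p_i$ conditioned on differing from $w_i$. This defines one law $Q\in\Gamma(p_M)$.

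Order any subset $S$ so that $\epsilon_1\ge\dots\ge\epsilon_n$. Since $\xi_j=1$ forces $\xi_{j-1}=1$, that event contributes $\epsilon_j\log(1/\epsilon_{j-1})$ to $I(\xi_j;\xi_{j-1})$. The event $\xi_j=0$ contributes a nonnegative divergence. Data processing and the chain rule give

$$
\mathrm{TC}_Q(X_S)\ge\sum_{j=2}^nI(\xi_j;\xi_{j-1})\ge\delta(S)\log\frac1\epsilon .
$$

Average over $S=C\cup R$ and apply Corollary 3.4. □

*Proof of Theorem 4.2(a).* For the upper bound, let $Q$ attain $\mathrm{TC}^*$ and put $L_i=\lfloor\log(1/p_i(X_i))\rfloor$. This nonnegative integer has mean at most $\log V$. The geometric distribution maximizes entropy at a given mean, so

$$
H(L_i)\le\kappa:=1+\log(1+\log V).
$$

Define $G$ by drawing $(L_1,\dots,L_n)$ from its law under $Q$, and then drawing each $X_i$ independently from $p_i$ conditioned on $L_i$. Then $G\in\Gamma$, and

$$
\sum_iH(p_i)-H(G)=\sum_iH(L_i)-H(L_1,\dots,L_n)\le(n-1)\kappa .
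$$

Also,

$$
\mathbb E_G\log(1/u)\le\mathbb E\max_iL_i+1\le\mathbb E_Q\log(1/u)+1\le H(Q)+1 .
$$

Equation 1 gives $U\ge\mathrm{TC}^*-(n-1)\kappa-1$. By Theorem 3.3,

$$
\mathrm{Gap}(n,V)\le(n-1)\kappa+1+\log24 .
$$

For the lower bound, let $J=\lfloor\log_2V\rfloor$. For each $j=0,\dots,J-1$, create a class of $2^j$ tokens of probability $2^{-j}/J$. Give every position this marginal $p$. A shared draw attains $\mathrm{TC}^*=(n-1)H(p)$.

Take $a_i=p^{1-1/n}$, so that $\Phi(a)=\mathrm{TC}^*+\log Z(a)$. With independent uniform classes $j_1,\dots,j_n$,

$$
Z(a)=\mathbb E\,2^{-\frac1n\sum_i(\max_kj_k-j_i)}\le J^{1-n}\big(1-2^{-1/n}\big)^{-n}.
$$

The inequality sums over the $J$ possible maxima and over all nonnegative gaps from the maximum. Since $\mathrm{KL}^*\le\Phi(a)$, the loss is at least $(n-1)\log J-O_n(1)$. □

*Proof of Theorem 4.2(b).* The upper bound is the vertex argument of Rassouli et al. (2019). The polytope $\Gamma$ has at most $nV$ equality constraints, so each vertex has at most $nV$ atoms. Express the product law as an average of vertices. Equation 2 gives

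$$
\mathrm{KL}^*\ge\sum_iH(p_i)-\log(nV)\ge\mathrm{TC}^*-\log(nV).
$$

For the lower bound, give every position the marginal $(1-\epsilon,\epsilon)$ with $\epsilon=(\log n)/n<1/2$. Then $\mathrm{TC}^*=(n-1)h(\epsilon)$. The weights $a_i=p_i$ give

$$
Z(a)\le(1-\epsilon)^n+\epsilon\le\frac{1+\log n}{n},
\qquad
\Phi(a)=n\,h(\epsilon)+\log Z(a).
$$

Since $h(\epsilon)\le\log2$, we obtain $\mathrm{TC}^*-\mathrm{KL}^*\ge\log n-\log(2+2\log n)$. □
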